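\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title[Weighted Sums of the Eigenvalues of a Random Graph]{Universality for Every Weighted Sum of the Eigenvalues of a Dense Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

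\begin{abstract}
Let $\lambda_0\geq\cdots\geq\lambda_{n-1}$ be the adjacency eigenvalues of the Erd\H{o}s-R\'enyi-Gilbert graph $\mathcal G(n,p)$, with $p\in(0,1)$ fixed. We determine the fluctuations of $\sum_j x_j\lambda_j$ for every non-constant deterministic weight vector $x$. The centered sum is within $n^{-c}$, in Kolmogorov distance and uniformly in $x$, of an explicit centered sum of GOE eigenvalues plus an independent normal variable. A similar statement holds for real Wigner matrices with sub-gaussian, possibly discrete, entries and weights orthogonal to two explicit vectors. We deduce a central limit theorem for the graph under a Lindeberg-type condition with a polynomial margin. It covers the sum over any index set which, like its complement, has at least $n^{2/3+\varepsilon}$ elements, and typical realizations of i.i.d.~weights with $2+\varepsilon$ moments.
\end{abstract}

\maketitle

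\section{Introduction}

The central limit theorem for a weighted sum of independent random variables asks very little of the weights. They may oscillate, or vanish on an arbitrary set, as long as no single term dominates. Limit theorems for eigenvalues are far more restrictive. Most concern either a few eigenvalues or a sum in which neighboring eigenvalues receive nearly the same weight.

Ch\'avez and Waldor \cite{CW} consider the opposite extreme. They study
\begin{equation}\label{Z}
Z_n(x)=x_0\lambda_0(A)+x_1\lambda_1(A)+\cdots+x_{n-1}\lambda_{n-1}(A),
\end{equation}
where $A$ is the adjacency matrix of a graph from $\mathcal G(n,p)$ and the weights are i.i.d.~copies of a random variable $X$. They offer these sums as graph versions of the linear statistics of Johansson \cite{Johansson}. For symmetric sub-gaussian $X$, they show that $Z_n/n$ converges to $pX$ plus an independent normal variable. On that scale all of the fluctuation comes from the weights. The counterpart of Johansson's theorem is the question that remains when the weights are frozen: how does $Z_n(x)$ fluctuate with the graph?

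We answer this question for all weights at once. The difficulty is one of scale. Consecutive eigenvalues of $A$ are about $n^{-1/2}$ apart, yet a sum with weights $\pm1$ can have fluctuations of order one. A term-by-term comparison with a Gaussian matrix would therefore need an error of $o(1/n)$ per eigenvalue. This is less than the effect of changing a single edge.

\subsection{Notation and Terminology}

Fix $p\in(0,1)$, and put $\sigma_p^2=p(1-p)$ and $N=n-1$. Eigenvalues are listed in non-increasing order. We write $X^\circ=X-\E X$, $d_K$ for Kolmogorov distance, and $\mathcal N$ for a standard normal variable independent of everything else.

A \emph{Wigner matrix} is a real symmetric matrix $W$, of order $N$ or $N+1$, whose entries on and above the diagonal are independent and centered. Those above the diagonal share a law with variance $1/N$. Those on the diagonal share a law with variance at most $C/N$, possibly zero. The sub-gaussian norm of each entry is at most $C$ times its standard deviation. The laws may depend on $N$, and all estimates are uniform for fixed $C$. The \emph{GOE} is the Gaussian Wigner matrix $G$ with diagonal variance $2/N$.

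Let $\gamma_1>\cdots>\gamma_N$ be the zeros of $y\mapsto\mathit{He}_N(\sqrt N y)$, where $\mathit{He}_N$ is the probabilists' Hermite polynomial. Their spacing near $\gamma_j$ has order
\[
g_j=N^{-2/3}\min(j,N+1-j)^{-1/3}.
\]

\subsection{Statement of Results}

Given $x=(x_0,\ldots,x_N)$, write
\[
x_j=a+b\gamma_j+x_j^\perp\qquad(1\leq j\leq N),
\]
with $x^\perp$ orthogonal to $\gamma$ and to $\one=(1,\ldots,1)$. Define
\[
\alpha=\frac{x_0-a}{\sqrt N}+\frac{1-2p}{2\sigma_p}\,b,\qquad
\beta=\frac{(1-p)(x_0-a)}{\sigma_pN}-\frac{b}{\sqrt N},
\]
and, with $G$ of order $N$,
\[
T_n(x)=\sigma_p\sqrt N\Big(\sum_{j=1}^N x_j^\perp\lambda_j(G)^\circ+\sqrt{2\alpha^2+2\beta^2}\;\mathcal N\Big),\qquad v_n(x)=\Var T_n(x).
\]
Constant weights give $Z_n(x)=0$. Our main theorem covers all other weights.

\begin{theorem}\label{Main1}
Fix $p\in(0,1)$. There is $c>0$ such that, for all large $n$,
\[
\sup_{x\text{ non-constant}} d_K\big(Z_n(x)^\circ,\,T_n(x)\big)\leq n^{-c}.
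\]
\end{theorem}

For a Wigner matrix the directions $\one$ and $\gamma$ correspond to $\tr W$ and $\tr W^2$, whose variances depend on the entry laws. Every direction orthogonal to these is universal.

\begin{theorem}\label{Main2}
Let $W$ be a Wigner matrix of order $N$, as defined above. There is $c>0$ such that, for all large $N$ and all non-zero $x\in\R^N$ orthogonal to $\one$ and $\gamma$,
\[
d_K\Big(\sum_jx_j\lambda_j(W)^\circ,\ \sum_jx_j\lambda_j(G)^\circ\Big)\leq N^{-c}.
\]
\end{theorem}

The limit is normal when no eigenvalue, moving across one spacing, changes the sum appreciably.

\begin{theorem}\label{Main3}
Fix $p\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, we have $d_K\big(Z_n(x)^\circ/\sqrt{v_n(x)},\,\mathcal N\big)\leq n^{-c}$ in each of the following cases.

\noindent(a) The vector $x$ is non-constant and $\sqrt N\max_{1\leq j\leq N}g_j|x_j|\leq n^{-\varepsilon}\sqrt{v_n(x)}$.

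\noindent(b) The vector $x$ is the indicator of a set $I$ with $n^{2/3+\varepsilon}\leq|I|\leq n-n^{2/3+\varepsilon}$.
\end{theorem}

Condition (a) can be checked directly. Let $\hat x_k$ be the coefficient of $(x_1,\ldots,x_N)$ along the polynomial of degree $k-1$ in the orthonormal system on $\{\gamma_1,\ldots,\gamma_N\}$. Lemma \ref{Variance} gives
\[
v_n(x)=n^{o(1)}\Big(N\alpha^2+N\beta^2+\sum_{k\geq3}\hat x_k^2/k\Big).
\]
The last theorem returns to the weights of \cite{CW}.

\begin{theorem}\label{Main4}
Fix $p\in(0,1)$. Let $\boldsymbol X=(X_0,\ldots,X_N)$ be i.i.d.~and independent of the graph, with variance $\sigma^2>0$ and $\E|X_0|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. The conditional law, given $\boldsymbol X$, of
\[
\frac{Z_n(\boldsymbol X)-\E[Z_n(\boldsymbol X)\mid\boldsymbol X]}{\sqrt{2p(1-p)\sigma^2\log n}}
\]
converges in probability, in Kolmogorov distance, to the standard normal law.
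\end{theorem}

Several special choices of weights have a long history. Slowly varying weights lead to linear statistics \cite{Johansson,LP,LS}, and cutting them off at a given index leads to the partial statistics of \cite{BPZ}. Single eigenvalues and single gaps are treated in \cite{FK,ORourke,LLS,EKYY,EY}. The four moment theorem of Tao and Vu \cite{TV} compares a bounded number of eigenvalues.

The closest results in precision are the homogenization theorems of Bourgade \cite{Bourgade} and of Landon and Xian \cite{LX}. They locate eigenvalues far below the spacing for matrices with a Gaussian component. That precision passes to smooth entry laws by the reverse heat flow, which is unavailable for a graph; see the discussion in \cite[Sec.~1.2]{LX}. We know of no published result that treats arbitrary weights for discrete entries.

\subsection{Examples}

\begin{example}
If $x_0=1$ and the other weights vanish, then $T_n(x)$ is normal with variance tending to $2\sigma_p^2$, as in \cite{FK}. If instead only $x_1$ is non-zero, the limit is a Tracy-Widom law \cite{EKYY}. Thus Theorem \ref{Main3} needs a hypothesis on $x$, although Theorem \ref{Main1} does not.
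\end{example}

\begin{example}
Let $n$ be even, $N=2k+1$ and $x_j=(-1)^j$. Then $a=-1/N$ and $b=0$. The $k$ even-indexed GOE eigenvalues form a Gaussian symplectic ensemble with weight $e^{-Ny^2/2}$ \cite{FR}, so their sum has variance $k/N$. The trace of $G$ has variance $2$ and is independent of $\sum x_j^\perp\lambda_j(G)$. The latter therefore has variance $4(k/N-2k^2/N^2)=4k/N^2$. Theorem \ref{Main3} gives, along even $n$,
\[
(\lambda_0-\lambda_1+\lambda_2-\cdots-\lambda_{n-1})^\circ\longrightarrow 2\sqrt{p(1-p)}\;\mathcal N
\]
in distribution, with no normalization.
\end{example}

\subsection{Outline of the Paper}

Section \ref{S2} collects the results we quote. Section \ref{S3} shows that, given a noisy observation of the GOE spectrum, a weighted sum is nearly a linear function of the observation plus an independent variable. Section \ref{S4} uses this to treat matrices with a Gaussian component. Section \ref{S5} removes that component and is the heart of the matter for discrete entries. The theorems are proved in Sections \ref{S6}--\ref{S8}.

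Convexity and integration by parts are standard tools for log-gases; see \cite{BEY,Boursier,Johnston,LLW}. The entropy argument in Section \ref{S4} is a static form of the local relaxation method of \cite{ESY}. Moment matching comes from \cite{TV}, and self-improving comparison from \cite{KY}.

\section{Random Matrix Prerequisites}\label{S2}

Throughout, $N$ is large and $C,c$ are positive constants that may change. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>N^\epsilon Y)\leq N^{-A}$ for all fixed $\epsilon,A>0$ and large $N$. The variables to which we apply this notation have polynomially bounded moments, so such bounds pass to expectations.

The uniform asymptotics of Hermite polynomials \cite{Olver} give
\begin{equation}\label{Hermite}
\gamma_j-\gamma_{j+1}\asymp g_j,\qquad 4-\gamma_j^2\asymp(Ng_j)^{-2},
\end{equation}
and place $\gamma_j$ within $Cg_j$ of the corresponding quantile of the semicircle law $\mu_{\rm sc}$. Note that $\sum g_j^2\asymp1/N$.

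\subsection{Rigidity, Delocalization and Gaps}

We treat both models together. Let $W$ be a Wigner matrix of order $n$, and put
\[
\e=n^{-1/2}(1,\ldots,1),\qquad H=W+f\e\e^T.
\]
In the \emph{centered case}, $n=N$ and $f=0$. In the \emph{spiked case}, $n=N+1$, $f\asymp\sqrt N$, and the eigenvalues of $H$ are numbered from $0$. The graph is the spiked case with
\[
W=\frac{A-\E A}{\sigma_p\sqrt N},\qquad f=\frac{np}{\sigma_p\sqrt N},\qquad H=\frac{A+pI}{\sigma_p\sqrt N}.
\]
We quote four results. Here $m_{\rm sc}(z)=\int(y-z)^{-1}d\mu_{\rm sc}(y)$.

\begin{itemize}
\item[(R1)] The $j$th largest eigenvalue of $W$ is $\gamma_j+O_\prec(g_j)$, with the index $N+1$ read as $N$ on the right \cite[Thm.~2.2]{EYY}.
\item[(R2)] For deterministic unit vectors $v,w$ and $z=E+i\eta$ with $|E|\leq10$ and $N^{-1+\epsilon}\leq\eta\leq10$, we have $\ip{v}{(W-z)^{-1}w}-m_{\rm sc}(z)\ip vw\prec(N\eta)^{-1/2}$ \cite[Thm.~1.9]{HKR}.
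\item[(R3)] In the centered case, and for the graph, $\mathbb P(\lambda_j(H)-\lambda_{j+1}(H)\leq y/N)\leq N^{o(1)}y$, uniformly in $j$ and $y\geq1/N$ \cite[Cor.~2.2, Thm.~2.7]{NTV}.
\item[(R4)] For every $\xi>0$ there is $\zeta>0$ such that the GOE of order $N$ satisfies $|\lambda_j(G)-\gamma_j|\leq N^\xi g_j$ for all $j$ with probability at least $1-\exp(-N^\zeta)$ \cite[Thm.~2.4]{BEY}.
\end{itemize}

Let $E_{ab}$ be the symmetric matrix with ones in positions $(a,b)$ and $(b,a)$ and zeros elsewhere, and let $\partial_{ab}$ be the derivative in that direction. Call $D$ \emph{sparse} if it is a sum of a bounded number of matrices $hE_{ab}$ with $|h|\leq N^{-c}$, for some fixed $c>0$.

\begin{lemma}\label{Regular}
The estimate in \emph{(R2)} holds for the entries of $(H-z)^{-1}$. Moreover, the following hold simultaneously for all sparse $D$. Each interval of length $1/N$ contains $O_\prec(1)$ eigenvalues of $H+D$. All unit eigenvectors of $H+D$ have entries $O_\prec(N^{-1/2})$. For $1\leq j\leq N$,
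\[
\lambda_j(H)-\gamma_j\prec g_j,\qquad\lambda_j(H+D)-\lambda_j(H)\prec\norm D/N.
\]
\end{lemma}

\begin{proof}
If $\mathcal R=(W-z)^{-1}$ and $f\neq0$, then
\[
(H-z)^{-1}=\mathcal R-\frac{\mathcal R\e\e^T\mathcal R}{f^{-1}+\ip\e{\mathcal R\e}}.
\]
Since $|m_{\rm sc}|\geq c$, the first claim follows. A Neumann series shows that the resolvent entries of $H+D$ stay bounded at $\eta=N^{-1+\epsilon}$. Taking imaginary parts gives the next two claims for eigenvalues in $[-10,10]$. The only other eigenvalue is $\lambda_0=f+O(1)$, whose eigenvector is within $C/f$ of $\e$. The last two bounds follow from (R1) with interlacing, and from first-order perturbation theory.
\end{proof}

\subsection{Perturbations Below the Spacing}

Suppose a symmetric matrix $H_0$ of order at most $N+1$ has at most $\varphi$ eigenvalues in each interval of length $1/N$, where $\varphi\geq\log N$. For $z\in\mathbb C$ and $\omega>0$,
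\begin{equation}\label{Sum}
\sum_{k:\,|\lambda_k(H_0)-z|\geq\omega}|\lambda_k(H_0)-z|^{-1}\leq C\varphi/\omega+C\varphi^2N.
\end{equation}

\begin{lemma}\label{Stable}
Let $P$ be symmetric, with entries at most $\rho\leq\varphi^{-5}/N$ in modulus in an orthonormal eigenbasis of $H_0$. Then $|\lambda_j(H_0+P)-\lambda_j(H_0)|\leq\varphi^4\rho$ for all $j$.
\end{lemma}

\begin{proof}
Let $z$ be real and at distance at least $\varphi^2\rho$ from the spectrum, and put $Q=|H_0-z|^{-1/2}$. By \eqref{Sum}, $\norm{QPQ}_{\rm HS}\leq\rho\tr Q^2<1$. Hence $H_0+P-z$ and $H_0-z$ have the same inertia. Such points $z$ exist within $\varphi^4\rho$ of $\lambda_j(H_0)$ on both sides.
\end{proof}

\section{Computational Lemmas for the GOE}\label{S3}

The law $\mu$ of the $N$ ordered GOE eigenvalues has density proportional to $e^{-\mathcal E}$, where
\[
\mathcal E(\lambda)=\frac N4\sum_j\lambda_j^2-\sum_{j<k}\log(\lambda_j-\lambda_k).
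\]
The differential equation for $\mathit{He}_N$ says that $\gamma$ is the critical point of $\mathcal E$:
\begin{equation}\label{Crit}
\sum_{k\neq j}\frac1{\gamma_j-\gamma_k}=\frac N2\gamma_j.
\end{equation}
Write $\norm u_B^2=\ip u{Bu}$. The Hessian $L_\lambda$ of $\mathcal E$ is given by
\[
\norm u_{L_\lambda}^2=\frac N2\norm u^2+\sum_{j<k}\frac{(u_j-u_k)^2}{(\lambda_j-\lambda_k)^2}.
\]
Put $L=L_\gamma$, $c_{jk}=(\gamma_j-\gamma_k)^{-2}$, $g=\operatorname{diag}(g_j)$ and
\[
\norm x_*=\norm x_{L^{-1}}.
\]
By \eqref{Crit}, $L$ preserves the polynomials in $\gamma_j$ of each degree $k-1<N$ and multiplies the leading coefficient by $Nk/2$. Its eigenvectors are thus the orthonormal polynomials, with eigenvalues $Nk/2$, as Calogero observed \cite{Calogero}.

Since $g_l\geq g_i(1+|l-i|)^{-1/3}$, relation \eqref{Hermite} gives
\begin{equation}\label{Spread}
g_i\leq C(k-j)^{-2/3}(\gamma_j-\gamma_k)\qquad(j\leq i\leq k,\ j<k).
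\end{equation}
Consequently $\sum_kc_{jk}\leq Cg_j^{-2}$, and
\begin{equation}\label{Norms}
N/2\leq L\leq Cg^{-2},\qquad\norm{gx}+N^{-1}\norm x+N^{-3/2}\norm x_1\leq C\norm x_*.
\end{equation}

\subsection{A Regularity Estimate}

For $\psi\in\R^N$, let $\psi_{jk}$ and $\psi_{jkl}$ denote its first and second divided differences at the nodes $\gamma$. Put $\D(\psi)^2=\sum_j\psi_{j,j+1}^2$.

\begin{lemma}\label{Reg}
Let $1\leq r\leq N$. If $\norm\psi_L\leq1$ and $\norm{gL\psi}\leq r^{-1/2}$, then $\D(\psi)\leq Cr^{-1/8}$.
\end{lemma}

\begin{proof}
Let $w_j=(2-\gamma_j)^{-1}$, so that $w_{jk}=w_jw_k$, and let $\Sigma=\sum w_j$. Relation \eqref{Crit} gives
\[
(Lw)_j=w_j^2(N-\Sigma+w_j),\qquad(N-\Sigma)^2=\norm w^2.
\]
The second identity is obtained by multiplying \eqref{Crit} by $w_j$ and summing. If $N-\Sigma=-\norm w$, then $Lw\leq0$ coordinatewise, which contradicts $\ip\one{Lw}=N\Sigma/2$. Hence $Lw\geq0$ coordinatewise.

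Let $F=L\psi$, so $F_j=\frac N2\psi_j+\sum_l\psi_{jl}/(\gamma_j-\gamma_l)$. Substitute $\psi_{jl}=\psi_{jk}+(\gamma_l-\gamma_k)\psi_{jkl}$, do the same in $F_k$, and use \eqref{Crit}. The result is
\[
F_{jk}=N\psi_{jk}+\sum_{l\neq j,k}\big[c_{kl}(\psi_{jk}-\psi_{jl})+c_{jl}(\psi_{jk}-\psi_{lk})\big].
\]
Multiply by $w_j\psi_{jk}$ and sum over $j\neq k$. The first term in brackets contributes $\frac12\sum w_j\psi_{jkl}^2$. By the inequality $y(y-y')\geq(y^2-y'^2)/2$, the second contributes at least
\[
\frac12\sum_{j\neq k}\psi_{jk}^2\Big[(Lw)_j-\frac N2w_j-c_{jk}(w_j-w_k)\Big]\geq-\frac N4\sum_{j\neq k}w_j\psi_{jk}^2,
\]
where the antisymmetric term cancels. Therefore
\[
\frac12\sum_{j,k,l}w_j\psi_{jkl}^2\leq\sum_{j\neq k}w_j\psi_{jk}F_{jk}
=2\sum_jw_jF_j\Big(F_j-\frac N2\psi_j\Big)-\sum_{j\neq k}F_jw_jw_k\psi_{jk}.
\]
We have $w_j\leq CN^2g_j^2$, $\norm{Ng\psi}\leq C$, $\norm w\leq CN^{2/3}$ and $\sum\psi_{jk}^2\leq2$. So the right side is at most $CN^2\norm{gF}$ by the Cauchy-Schwarz inequality. Adding the same estimate for $(2+\gamma_j)^{-1}$ gives $\sum g_j^2\psi_{jkl}^2\leq Cr^{-1/2}$.

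Finally, $\psi_{j,j+1}=\psi_{jl}+(\gamma_{j+1}-\gamma_l)\psi_{j,j+1,l}$. Square this and average over the $\ell=\lceil r^{1/4}\rceil$ indices $l$ nearest to $\{j,j+1\}$ on the side of the center, for which $|\gamma_{j+1}-\gamma_l|\leq C\ell g_j$. We obtain $\D(\psi)^2\leq C/\ell+C\ell r^{-1/2}$.
\end{proof}

\subsection{Approximate Integration by Parts}

Fix a small $\xi>0$, and put
\[
\varphi=N^\xi,\qquad\Omega=\{\lambda:|\lambda_j-\gamma_j|\leq\varphi g_j\text{ for all }j\}.
\]
Exponents in expressions $\varphi^C$ do not depend on $\xi$. Call an event \emph{rare} if its probability is at most $\exp(-N^\zeta)$ for some $\zeta>0$ depending only on $\xi$. By (R4), $\Omega^c$ is rare under $\mu$. On $\Omega$, \eqref{Spread} gives $L_\lambda\geq c\varphi^{-2}L$.

We use three standard inequalities for a probability measure $\pi\propto e^{-U}$ on a convex set \cite{BL,BGL,AS}. If $U''>0$, the Brascamp-Lieb inequality says that $\Var F\leq\E\norm{\nabla F}^2_{(U'')^{-1}}$. If $U''\geq B>0$ for a constant matrix $B$, then for probability densities $\varrho$ and $q\geq2$,
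\begin{equation}\label{LSI}
\int\varrho\log\varrho\,d\pi\leq\frac12\int\norm{\nabla\log\varrho}_{B^{-1}}^2\,\varrho\,d\pi,\qquad
\E|F^\circ|^q\leq(Cq)^{q/2}\,\E\norm{\nabla F}_{B^{-1}}^q.
\end{equation}
Applying the last bound to $\mu$ conditioned on $\Omega$ shows that, outside a rare event,
\begin{equation}\label{Conc}
|\ip x\lambda-\E_\mu\ip x\lambda|\leq\varphi^C\norm x_*.
\end{equation}

Given a diagonal matrix $0\leq M\leq g^{-2}$ and $Y\in\R^N$, let $\pi_Y\propto e^{-U}$ with $U(\lambda)=\mathcal E(\lambda)+\frac12\norm{\lambda-Y}_M^2$. Put $B=L+M$ and $B_\lambda=L_\lambda+M$. Call $Y$ \emph{tame} if $\pi_Y(\Omega^c)\leq N^{-100}$. When $M=0$ we have $\pi_Y=\mu$, and every $Y$ is tame.

For a vector field $v$, put $\Xi=\ip v{\nabla U}-\operatorname{div}v$. The fields we use are bounded and Lipschitz, with $v_j=v_k$ when $\lambda_j=\lambda_k$. The density vanishes on the boundary, so integration by parts gives
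\begin{equation}\label{IBP}
\E[\Xi F]=\E\ip v{\nabla F},\qquad\E\Xi^2=\E\big[\norm v_{B_\lambda}^2+\tr(\nabla v)^2\big].
\end{equation}

\begin{lemma}\label{Key}
Let $Y$ be tame, $\psi,z\in\R^N$ and $\norm{F'}_\infty\leq1$. Under $\pi_Y$,
\[
\big|\Cov\big(\ip{B\psi}\lambda,F(\ip z\lambda)\big)-\ip\psi z\,\E F'(\ip z\lambda)\big|
\leq\varphi^C\big(\D(\psi)+N^{-10}\norm\psi_L\big)\norm z_{B^{-1}}.
\]
\end{lemma}

\begin{proof}
Let $\hat\psi$ be the piecewise linear interpolant of $\psi$ at the nodes $\gamma$, constant outside them. Use the field $v_j=\hat\psi(\lambda_j)$, for which \eqref{IBP} follows by mollifying $\hat\psi$. Put $X=\ip{B\psi}\lambda$. Expand $\Var(X-\Xi)$, apply the Brascamp-Lieb inequality to $X$, and apply \eqref{IBP} to the other two terms. This gives
\begin{equation}\label{Square}
\Var(X-\Xi)\leq\E\norm{B_\lambda v-B\psi}_{B_\lambda^{-1}}^2+\E\sum_j\hat\psi'(\lambda_j)^2.
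\end{equation}

Work on $\Omega$. Let $s_j$ be the largest $|\psi_{i,i+1}|$ with $|i-j|\leq3\varphi^2$, so that $\sum s_j^2\leq7\varphi^2\D(\psi)^2$. By \eqref{Spread},
\[
|v_j-\psi_j|\leq\varphi g_js_j,\qquad|\hat\psi'(\lambda_j)|\leq s_j,\qquad|v_j-v_k|\leq s_j|\lambda_j-\lambda_k|\quad(|j-k|\leq\varphi^2).
\]
In particular $\norm{v-\psi}_B\leq\varphi^C\D(\psi)$. For $u\in\R^N$ write
\[
\ip u{B_\lambda v-B\psi}=\ip u{B(v-\psi)}+\sum_{j<k}\big((\lambda_j-\lambda_k)^{-2}-c_{jk}\big)(u_j-u_k)(v_j-v_k).
\]
The first term, and the pairs with $k-j\leq\varphi^2$, contribute at most $\varphi^C\D(\psi)\norm u_{B_\lambda}$. For the other pairs the coefficient is $O(\varphi c_{jk}\epsilon_{jk})$, where $\epsilon_{jk}=(g_j+g_k)/(\gamma_j-\gamma_k)\leq C$. Since $\psi_{jk}$ is an average of the $\psi_{i,i+1}$, relation \eqref{Spread} gives
\[
\sum_{j<k}\epsilon_{jk}^2\psi_{jk}^2\leq C\sum_i\psi_{i,i+1}^2\sum_{j\leq i<k}(k-j)^{-2}\leq C\D(\psi)^2\log N.
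\]
Writing $v=\psi+(v-\psi)$, we see that these pairs obey the same bound. Thus the integrand in \eqref{Square} is at most $\varphi^C\D(\psi)^2$ on $\Omega$. Off $\Omega$, both it and $\norm{v-\psi}_B^2$ are at most $N^{10}\norm\psi_L^2$.

The covariance in the lemma equals $\E[\ip vzF']+\Cov(X-\Xi,F)$. The claim follows because $|\ip{v-\psi}z|\leq\norm{v-\psi}_B\norm z_{B^{-1}}$ and, by the Brascamp-Lieb inequality, $\Var F\leq\varphi^C\norm z_{B^{-1}}^2$.
\end{proof}

\subsection{Two Consequences}

\begin{lemma}\label{Variance}
For every $x\in\R^N$, we have $\varphi^{-C}\norm x_*^2\leq\Var_\mu\ip x\lambda\leq\varphi^C\norm x_*^2$.
\end{lemma}

\begin{proof}
The upper bound is the Brascamp-Lieb inequality. Let $\norm x_*=1$. If $\norm{gx}\leq\varphi^{-C'}$ with $C'$ large, then Lemmas \ref{Reg} and \ref{Key}, with $M=0$, $\psi=L^{-1}x$ and $z=x$, show that the variance is at least $1/2$. It therefore suffices to prove that the variance is always at least $\varphi^{-C}\norm{gx}^2$.

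We first bound the inverse of the gap $u_j=\lambda_j-\lambda_{j+1}$, assuming by symmetry that $j\leq N/2$. The quantity
\[
\sum_{k\leq j}\partial_k\mathcal E=\frac N2\sum_{k\leq j}\lambda_k-\sum_{k\leq j<l}\frac1{\lambda_k-\lambda_l}
\]
has mean zero and vanishes at $\gamma$. Bound each fraction except $1/u_j$ below by its tangent at $\gamma$, and use $\E|\lambda_k-\gamma_k|\leq2\varphi g_k$. This yields
\[
\E\frac1{u_j}\leq\frac C{g_j}+\varphi N\sum_{k\leq j}g_k+2\varphi\sum_{k\leq j<l}c_{kl}(g_k+g_l)\leq\frac{C\varphi\log N}{g_j}.
\]
For the last step use $\sum_{l>j}c_{kl}g_l\leq C/(\gamma_k-\gamma_{j+1})$ and $\gamma_k-\gamma_l\geq c(l-k)N^{-2/3}l^{-1/3}$.

Let $\chi$ be smooth and increasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty]$. Put $u_0=u_N=\infty$ and
\[
v_j=g_j^2x_j\,\chi(\varphi^3u_{j-1}/g_j)\,\chi(\varphi^3u_j/g_j).
\]
Markov's inequality gives $\E\ip vx\geq\norm{gx}^2/2$. When $v_j\neq0$, the sum $\sum_k(\lambda_j-\lambda_k)^{-2}$ is at most $\varphi^Cg_j^{-2}$ on $\Omega$, and at most $N\varphi^6g_j^{-2}$ everywhere. Also $\norm{\nabla v}_{\rm HS}\leq\varphi^C\norm{gx}$. So \eqref{IBP} gives $\E\Xi^2\leq\varphi^C\norm{gx}^2$. Now use $(\E\ip vx)^2\leq\E\Xi^2\,\Var\ip x\lambda$.
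\end{proof}

Let $\lambda\sim\mu$, and let $Y$ be $\lambda$ plus independent Gaussian noise with covariance $M^{-1}$. The conditional law of $\lambda$ given $Y$ is then $\pi_Y$.

\begin{proposition}\label{Factor}
Suppose $r\geq1$, $N\leq M\leq g^{-2}/r$ and $\norm x_*\leq1$. Put $x'=MB^{-1}x$ and
\[
\Phi_\theta(Y)=\E_{\pi_Y}e^{i\theta(\ip x\lambda-\ip{x'}Y)}.
\]
Then $\norm{x'}_*\leq1$ and $\norm{gx'}\leq r^{-1/2}$. There is a deterministic $\chi(\theta)$, of modulus at most one, such that outside a rare set of $Y$,
\[
|\Phi_\theta(Y)-\chi(\theta)|\leq\varphi^C(1+|\theta|)r^{-1/8}\qquad\text{for all }|\theta|\leq N.
\]
\end{proposition}

\begin{proof}
For $w\in\R^N$ define
\[
[w]^2=\min_u\big(\norm u_L^2+\norm{w-u}_M^2\big)\leq\norm w_L^2.
\]
The minimizer is $\psi=B^{-1}Mw$. It satisfies $L\psi=M(w-\psi)$, so
\[
\norm\psi_L\leq[w],\qquad\norm{gL\psi}\leq r^{-1/2}[w],\qquad\ip{x'}w=\ip x\psi.
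\]
This gives $\norm{x'}_*\leq1$. Also $r\norm{gx'}^2\leq\norm{B^{-1}x}_M^2\leq1$.

The derivative of $\Phi_\theta$ in the direction $w$ is
\[
\Cov_{\pi_Y}\big(\ip{B\psi}\lambda,e^{i\theta(\ip x\lambda-\ip{x'}Y)}\big)-i\theta\ip x\psi\Phi_\theta(Y).
\]
For tame $Y$, Lemmas \ref{Reg} and \ref{Key} bound it by $\varphi^C|\theta|r^{-1/8}[w]$. For all $Y$ it is at most $N^C[w]$, and non-tame $Y$ are rare by Markov's inequality.

Condition on $\lambda\in\Omega$. The potential of $(\lambda,Y)$ then has second derivative at least $c\varphi^{-2}(\norm u_L^2+\norm{w-u}_M^2)$ in the direction $(u,w)$. Apply the moment bound in \eqref{LSI}, with $q$ a small power of $N$, and let $\chi(\theta)$ be the mean of $\Phi_\theta$. This proves the estimate for each $\theta$. A grid of polynomially small mesh makes it simultaneous in $\theta$.
\end{proof}

\section{Asymptotics for Matrices with a Gaussian Component}\label{S4}

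In this section and the next, $x\in\R^N$ is orthogonal to $\one$ and $\gamma$, with $\norm x_*\leq1$, and $|\alpha|,|\beta|\leq1$. In the centered case we take $\alpha=\beta=0$. Define
\[
S_x(W)=\sum_{j=1}^Nx_j\lambda_j(W+f\e\e^T),\qquad
R(W)=\alpha\sqrt n\,\ip\e{W\e}+\beta\sqrt n\,\big(\norm{W\e}^2-1\big).
\]
We aim to show that the characteristic function of $(S_x+R)^\circ$ is close, for $|\theta|\leq N$, to
\[
\Gamma_x(\theta)=e^{-\theta^2(\alpha^2+\beta^2)}\,\E_\mu e^{i\theta\ip x\lambda^\circ}.
\]
Write $W_t=\sqrt{1-t}\,W+\sqrt t\,G$, with an independent GOE matrix $G$. Direct calculation gives
\begin{equation}\label{R}
R(W)\prec1,\qquad R(W_t)-R(W)\prec\sqrt t,\qquad|\partial_{ab}R|+|\partial_{ab}^2R|\prec N^{-1/2}.
\end{equation}

\begin{lemma}\label{Outlier}
Let $D$ be sparse and $t\leq1/2$. Let $\Lambda$ be the diagonal matrix formed by $\lambda_1,\ldots,\lambda_N$ of $W+D+(1-t)^{-1/2}f\e\e^T$. There is a GOE matrix $G'$ of order $N$, independent of $W$, such that for $1\leq j\leq N$,
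\[
\lambda_j\big((W+D)_t+f\e\e^T\big)-\lambda_j\big(\sqrt{1-t}\,\Lambda+\sqrt t\,G'\big)\prec tN^{-3/2}.
\]
In the spiked case, $\lambda_j(G+f\e\e^T)$ is likewise within $O_\prec(N^{-3/2})$ of the $j$th eigenvalue of the compression of $G$ to $\e^\perp$.
\end{lemma}

\begin{proof}
The centered case is orthogonal invariance. In the spiked case, the same invariance puts the first matrix in the form $\left(\begin{smallmatrix}\ell&w^T\\w&H'\end{smallmatrix}\right)$. Here $H'$ is the second matrix, $\ell\asymp\sqrt N$, and $w$ is Gaussian with covariance $t/N$, independent of $H'$. Interlacing and the Schur complement place the eigenvalue in question between $\lambda_j(H'-2ww^T/\ell)$ and $\lambda_j(H')$. The entries of $ww^T/\ell$ in an eigenbasis of $H'$ are $O_\prec(tN^{-3/2})$. Lemma \ref{Stable} applies to $H'$, by Lemma \ref{Regular} and interlacing. The last statement has the same proof.
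\end{proof}

\subsection{The Polynomial Case}

The next lemma is a quantitative form of the classical theorem on linear statistics \cite{LP}.

\begin{lemma}\label{Poly}
Suppose $x_j=q(\gamma_j)$, where $q$ is a polynomial of degree less than $K^2$ and $2\leq K\leq N^{1/100}$. For some real $m$ independent of $\theta$,
\[
\E e^{i\theta(S_x+R)(W)}=e^{i\theta m}\Gamma_x(\theta)+O_\prec\big((1+|\theta|)^5K^CN^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
We have $\norm x^2\leq NK^2$. By Markov's inequality for polynomials, $|q|$ exceeds half its maximum over $[-2,2]$ on an interval of length $cK^{-4}$. That interval contains at least $cNK^{-6}$ nodes, so the maximum is at most $K^C$. Multiply a primitive of $q$ by a cutoff to obtain a compactly supported $Q$, with $Q'=q$ within distance $K^{-4}$ of $[-2,2]$ and with $30$ derivatives bounded by $K^C$. Lemma \ref{Regular} and the orthogonality of $x$ give
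\[
S_x(W)=\tr Q(H)+\text{const}+O_\prec(K^C/N),\qquad\Big|\int Q'd\mu_{\rm sc}\Big|+\Big|\int yQ'(y)\,d\mu_{\rm sc}\Big|\leq K^C/N.
\]

Put $\epsilon=K^CN^{-1/2}$ and $F=\tr Q(H)+R$. The Helffer-Sj\"ostrand formula writes $\partial_{ab}^k\tr Q(H)$ as an integral of products of $k$ resolvent entries with indices in $\{a,b\}$, against a compactly supported weight bounded by $K^C|\operatorname{Im}z|^{20}$. For $a\neq b$, the number of off-diagonal factors has the parity of $k$. Replace diagonal factors by $m_{\rm sc}$ using Lemma \ref{Regular}. The constant terms that arise for $k\leq2$ are multiples of the two integrals above, because $-m_{\rm sc}^2=\int y(y-z)^{-1}d\mu_{\rm sc}$. Hence $|\partial_{ab}F|+|\partial_{ab}^2F|\prec\epsilon$ for all $a,b$. For $a\neq b$,
\[
\partial_{ab}^3F=P_{ab}+O_\prec(\epsilon^2),\qquad\partial_{ab}^4F=q_4+O_\prec(\epsilon),\qquad|\partial_{ab}^5F|\leq K^C.
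\]
Here $q_4$ is real and deterministic, and $P$ is an integral of $m_{\rm sc}^2(H-z)^{-1}$. Thus $\norm P\leq K^C$ and $|\sum_{a\neq b}P_{ab}|\leq NK^C$.

Let $\kappa_3,\kappa_4$ be the cumulants of $\sqrt NW_{12}$, and put $\Psi=e^{i\theta F}$. The cumulant expansion \cite{LP} gives, up to errors $O_\prec((1+|\theta|)^5\epsilon)$,
\[
\frac d{du}\E\Psi(W_u)=-\sum_{a<b}\Big(\frac{\kappa_3\sqrt{1-u}}{4N^{3/2}}\E\partial_{ab}^3\Psi+\frac{\kappa_4(1-u)}{12N^2}\E\partial_{ab}^4\Psi\Big)
=-\frac{i\theta\kappa_4q_4(1-u)}{24}\E\Psi(W_u).
\]
We may therefore replace $W$ by $G$ at the cost of a factor $e^{i\theta m}$. This settles the centered case.

In the spiked case, Lemma \ref{Outlier} replaces $S_x(G)$ by the sum for the compression of $G$, with error $O_\prec(\norm x_1N^{-3/2})=O_\prec(\epsilon)$. The compression is a GOE matrix independent of $G\e$. In a basis beginning with $\e$, the vector $\sqrt NG\e$ has independent normal coordinates with variances $2,1,\ldots,1$. So the characteristic function of $R(G)$ is $e^{-\theta^2(\alpha^2+\beta^2)}$, up to the stated error.
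\end{proof}

\subsection{The General Case}

\begin{proposition}\label{Divisible}
There is $c_0>0$ with the following property. For every $\xi_0>0$ there is $\tau>0$ such that, for $N^{-\tau}\leq t\leq1/2$ and deterministic sparse $D$,
\begin{align}
S_x((W+D)_t)-\E_\mu\ip x\lambda&\prec N^{\xi_0},\label{DivA}\\
\E e^{i\theta(S_x+R)(W_t)^\circ}-\Gamma_x(\theta)&\prec(1+|\theta|)^5\big(\sqrt t+N^{-c_0}\big).\label{DivB}
\end{align}
\end{proposition}

\begin{proof}
Take $K$ to be a power of $N$ so small that $K^CN^{-1/2}\leq1/K$ in Lemma \ref{Poly}. Next take $\xi$ so small that every $\varphi^C$ below is at most $\min(N^{\xi_0},K^{1/16})$. Finally take $\tau$ small in terms of $\xi$.

Condition on $W$, and let $\nu=\varrho_t\mu$ be the eigenvalue law of $\sqrt{1-t}\,\Lambda+\sqrt t\,G'$. By Lemma \ref{Outlier} and \eqref{Norms}, passing to $\nu$ changes $S_x$ by $O_\prec(t)$. By Lemma \ref{Regular}, we may assume that $\norm{\Lambda-\gamma}^2\leq N^{\tau-1}$, identifying $\Lambda$ with its diagonal.

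If $\Lambda'$ obeys the same bound, the likelihood ratio between the two Gaussian matrix laws has second moment at most $\exp(2N^\tau/t)$. Apply the Cauchy-Schwarz inequality and average over $\Lambda'\sim\mu$. Since $\mu$ is stationary and obeys the bound with probability at least $1/2$, we get
\begin{equation}\label{L2}
\int\varrho_t^2\,d\mu\leq2\exp(2N^\tau/t).
\end{equation}
For small $\tau$, the rare events of Section \ref{S3} are therefore also rare under $\nu$. So \eqref{Conc} proves \eqref{DivA}.

Let $\mathcal I=\int\norm{\nabla\log\varrho_t}^2d\nu$. Along the Ornstein-Uhlenbeck flow on conjugation-invariant matrix laws, with time $-\frac12\log(1-t)$, relative entropy decreases at rate $2\mathcal I/N$ and $\mathcal I$ is non-increasing \cite{BGL}. The entropy of $\varrho_{t/2}$ is at most $CN^\tau/t$ by \eqref{L2}. Hence $\mathcal I\leq CN^{1+\tau}/t^2$.

Now observe $Y$ as in Proposition \ref{Factor}, with $M=NK$ and $r=N^{1/4}$. Under $\nu$, the conditional law of $\lambda$ is proportional to $\varrho_t\pi_Y$. By \eqref{LSI}, its relative entropy with respect to $\pi_Y$ has mean at most $\mathcal I/(2NK)\leq K^{-1/2}$. By Pinsker's inequality we may replace it by $\pi_Y$, with error $O(K^{-1/4})$. Proposition \ref{Factor} then gives
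\[
\E_\nu e^{i\theta\ip x\lambda}=\chi(\theta)\,\E_\nu e^{i\theta\ip{x'}Y}+O\big((1+|\theta|)K^{-1/4}\big).
\]
The noise in $Y$ contributes an explicit factor. The map $x\mapsto x'$ multiplies the $k$th eigenvector of $L$ by $2K/(2K+k)$. Let $x''$ be the part of $x'$ with $k\leq K^2$. Then $\norm{x'-x''}_*\leq2/K$, and \eqref{Conc} yields
\begin{equation}\label{Reduce}
\E_\nu e^{i\theta\ip x\lambda}=\chi_1(\theta)\,\E_\nu e^{i\theta\ip{x''}\lambda}+O\big((1+|\theta|)K^{-1/4}\big).
\end{equation}
Here $|\chi_1|\leq1$, the function $\chi_1$ does not depend on $\nu$, and \eqref{Reduce} also holds for $\nu=\mu$.

Multiply \eqref{Reduce} by $e^{i\theta R(W)}$ and average over $W$. Return to $W_t$ on both sides using Lemma \ref{Outlier} and \eqref{R}. Apply Lemma \ref{Poly} to $x''$ and $W_t$, and then use \eqref{Reduce} for $\mu$. For some real $m$,
\[
\E e^{i\theta(S_x+R)(W_t)^\circ}-e^{i\theta m}\Gamma_x(\theta)\prec|\theta|\sqrt t+(1+|\theta|)^5K^{-1/4}.
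\]
It remains to bound $m$. Both centered variables have variance $O_\prec(K^{1/16})$. For all $|\theta|\leq K^{-1/8}$, the last display thus gives $e^{i\theta m}-1\prec K^{-1/8}\sqrt t+K^{-3/16}$. Hence $m\prec\sqrt t+K^{-1/16}$, which proves \eqref{DivB}.
\end{proof}

\section{Removing the Gaussian Component}\label{S5}

Write $S=S_x$. Let $N^{-1}\leq\delta\leq N^{-d}$, with $d>0$ fixed, and put $s=\delta^2/N$. Define
\[
\lambda_j^\delta(W)=\E_G\,\lambda_j(W_s+f\e\e^T),\qquad S^\delta=\sum_jx_j\lambda_j^\delta.
\]
By the Hoffman-Wielandt inequality, $S$ and $S^\delta$ have Lipschitz constant at most $\norm x\leq CN$ in the Hilbert-Schmidt norm. For any function $F$ with this property, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{Poincare}
\E_G|F(W_s)-\E_GF(W_s)|^2\leq C\delta^2.
\end{equation}
We also use the following consequence of Taylor's theorem. For $0\leq k<m$,
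\begin{equation}\label{Interp}
\sup_{|h|\leq\rho}|F^{(k)}(h)|\leq C_m\rho^{-k}\Big(\max_{0\leq i<m}|F(i\rho/m)|+\rho^m\sup_{|h|\leq\rho}|F^{(m)}(h)|\Big).
\end{equation}

\subsection{Derivatives of Smoothed Eigenvalues}

Lemmas \ref{Regular} and \ref{Stable} show that
\begin{equation}\label{Move}
\lambda_j(W_u+f\e\e^T)-\lambda_j(W+f\e\e^T)\prec\delta/N\qquad(0\leq u\leq s).
\end{equation}

\begin{lemma}\label{Deriv}
Fix $k\geq1$. Simultaneously for all sparse $D$,
\[
\partial_{ab}^k\lambda_j^\delta(W+D)\prec\delta^{1-k}/N.
\]
If both gaps next to $\lambda_j(H+D)$ are at least $\delta^{1/2}/N$, the bound improves to $\delta^{(1-k)/2}/N$.
\end{lemma}

\begin{proof}
Let $\varphi=N^\epsilon$ with $\epsilon$ arbitrarily small. Work in an eigenbasis of $H_0=\sqrt{1-s}\,(W+D)+f\e\e^T$. By Lemma \ref{Regular}, we may assume that \eqref{Sum} and Lemma \ref{Stable} apply to $H_0$, and that $E=\sqrt{1-s}\,E_{ab}$ has entries at most $2\varphi/N$ in this basis. From now on only $G$ is random. Put
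\[
P=hE+\sqrt s\,G,\qquad\ell(h)=\lambda_j(H_0+P)-\lambda_j(H_0),\qquad J=\{i:|\lambda_i(H_0)-\lambda_j(H_0)|\leq1/N\}.
\]
Let $\mathcal A$ be the event that all entries of $\sqrt s\,G$ are at most $\varphi\delta/N$. Let $\mathcal A'$ be the same event for the entries outside $J\times J$. On $\mathcal A$, Lemma \ref{Stable} gives $|\ell(h)|\leq\omega:=3\varphi^5\delta/N$ for $|h|\leq\delta$. Hence, for such $h$ and every fixed $A$,
\begin{equation}\label{Clip}
\E\ell(h)=\E\Big[1_{\mathcal A'}\int_{-\omega}^\omega\big(1_{\{\ell(h)>y\}}-\tfrac12\big)\,dy\Big]+O(N^{-A}).
\end{equation}

Condition on the entries outside $J\times J$, assume $\mathcal A'$, and put $z=\lambda_j(H_0)+y$. Let $Q$ be the restriction of $|H_0-z|^{-1/2}$ to $J^c$. Then $\tr Q^2\leq C\varphi^2N$ by \eqref{Sum}. For complex $|h|\leq\varphi^{-4}$, the entries of $P$ outside $J\times J$ are at most $3\varphi^{-3}/N$. So $\norm{QP_{J^cJ^c}Q}\leq C/\varphi$. The $J^c$ block of $H_0+P-z$ is therefore invertible, with constant inertia for real $h$. Its Schur complement has the form
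\[
\sqrt s\,G_{JJ}+\Sigma(h),
\]
where $\Sigma$ is analytic in $h$, does not involve $G_{JJ}$, and satisfies $\norm{\Sigma(h)}_{\rm HS}\leq C\varphi/N$.

The inertia of this Schur complement determines whether $\ell(h)>y$. The conditional probability of that event is thus $\Psi(\Sigma(h))$, where $\Psi$ is an indicator function convolved with a Gaussian of width comparable to $\delta/N$. The derivative of $\Psi$ of order $i$ has norm at most $C_i(N/\delta)^i$. By Cauchy's estimates for $\Sigma$ and the chain rule, the main term of \eqref{Clip} has $k$th derivative at most $C_k\omega(\varphi^5/\delta)^k$. Each derivative of $\E\ell(h)$ is polynomially bounded, by Gaussian integration by parts. So \eqref{Interp}, with $\rho$ a large negative power of $N$, shows that the error in \eqref{Clip} has negligible derivatives. This proves the first bound.

For the second, let $z$ lie on the circle of radius $\delta^{1/2}/(4N)$ around $\lambda_j(H_0)$. Then $\sum_i|\lambda_i(H_0)-z|^{-1}\leq C\varphi^2N\delta^{-1/2}$. On $\mathcal A$, the matrix $H_0+uP-z$ is therefore invertible for $0\leq u\leq1$ and complex $|h|\leq\delta^{1/2}\varphi^{-4}$. Exactly one eigenvalue stays inside the circle, so $\ell$ is analytic in this disk and bounded by $\delta^{1/2}/N$. Cauchy's estimates give the claim for $\E[1_{\mathcal A}\ell(h)]$. The remainder is negligible as before.
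\end{proof}

\subsection{Smoothing the Sum}

Let $\Theta$ be a function whose derivatives of orders $1$ through $5$ are bounded by one. The pointwise bound $S^\delta-S\prec N^{1/2}\delta$, which follows from \eqref{Move}, is useful only for very small $\delta$. We reach larger $\delta$ one scale at a time.

\begin{proposition}\label{Smooth}
In the centered case, and for the graph, if $\delta_0=N^{-d}$ with $0<d<1/3$, then
\[
\E\Theta\big((S+R)(W)\big)-\E\Theta\big((S^{\delta_0}+R)(W)\big)\prec\delta_0^{1/2}.
\]
\end{proposition}

\begin{proof}
Define $s_i=\delta_i^2/N$ by $(1-s_{i+1})^2=1-s_i$, and stop when $\delta_i\leq N^{-2/3}$. At that point $S^{\delta_i}-S\prec N^{-1/6}$. It suffices to show that each step costs $O_\prec(\delta_{i+1}^{1/2})$.

Write $\delta=\delta_{i+1}$, $s=s_{i+1}$ and $F=\Theta(S^\delta+R)$. We have $S^{\delta_i}(W)=\E_GS^\delta(W_s)$. By \eqref{Poincare} and \eqref{R}, we need only compare $\E F(W_s)$ with $\E F(W)$. The off-diagonal variances are constant along $W_u$, so Taylor expansion gives
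\begin{equation}\label{Flow}
\frac d{du}\E F(W_u)\prec N^{-3/2}\sum_{a<b}\E\big(\eta_1^3+\eta_1\eta_2+\eta_3\big)+N^{-1}\sum_{a=b}\E\big(\eta_1^2+\eta_2\big)+1.
\end{equation}
Here $\eta_k=\eta_k(a,b)$ is the supremum of $|\partial_{ab}^k(S^\delta+R)(W_u+hE_{ab})|$ over $|h|\leq N^{-1/2+\epsilon}$, with $\epsilon$ arbitrarily small.

By (R3), both gaps next to $\lambda_j(H)$ exceed $2\delta^{1/2}/N$, except with probability $O_\prec(\delta^{1/2})$. Replacing $W$ by $W_u+hE_{ab}$ moves eigenvalues by much less than this, by \eqref{Move} and Lemma \ref{Regular}. Lemma \ref{Deriv} and the bound $\norm x_1\leq CN^{3/2}$ therefore give
\[
\eta_k\prec N^{1/2}\delta^{1-k}\quad(k=1,2,3),\qquad\E\eta_k\prec N^{1/2}\delta^{3/2-k}\quad(k=2,3).
\]
In particular $\E\eta_2^2\prec N\delta^{-3/2}$. Also
\[
\eta_1\prec|\partial_{ab}S^\delta(W_u)|+1+N^{-1/2+\epsilon}\eta_2,\qquad\sum_{a<b}|\partial_{ab}S^\delta|^2\leq CN^2.
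\]
So the average of $\E\eta_1^2$ over $a<b$ is $O_\prec(N^{2\epsilon}\delta^{-3/2})$. The right side of \eqref{Flow} is thus $O_\prec(N^{1+2\epsilon}\delta^{-3/2})$. Integrate over $0\leq u\leq\delta^2/N$.
\end{proof}

\subsection{A Self-Improving Comparison}

Given $W$ and $N^{-1/2}\leq t\leq1/4$, define a Wigner matrix $W'$ with the same diagonal law. Off the diagonal, $\sqrt NW'_{ab}$ has the law of $\sqrt NW_{ab}$ with probability $1-t$, and a standardized two-point law otherwise. Choose the third moment of the two-point law so that $W'_t$ and $W$ have the same off-diagonal third moment. The required value is bounded. The normalized fourth moments then differ by $O(t)$.

For $0\leq u\leq1$, let $W^u$ take each off-diagonal entry independently from the law of $W'_t$ with probability $u$, and from the law of $W$ otherwise. Give it the diagonal law of $W_{tu}$. These are Wigner matrices, running from $W$ to $W'_t$. For $F$ with polynomially bounded derivatives and every fixed $A$, Taylor expansion gives
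\begin{equation}\label{Swap}
\Big|\frac d{du}\E F(W^u)\Big|\leq Ct\max_{a,b}\,\max_{1\leq k\leq5}\E\sup_{|h|\leq N^{-1/4}}\big|\partial_{ab}^kF(W^u+hE_{ab})\big|+N^{-A}.
\end{equation}

Lemma \ref{Deriv} bounds the derivatives of $S^\delta$ only by $N^{1/2}\delta^{1-k}$, which is too large for \eqref{Swap}. However, the factor $N^{1/2}$ does not grow with $k$. This lets us bound derivatives by values of $S^\delta$ at nearby matrices, and then feed the comparison into itself.

\begin{lemma}\label{Boot}
For every $\xi_0>0$ there is $d_0>0$ such that, if $\delta=N^{-d}$ with $0<d\leq d_0$, then every Wigner matrix satisfies
\[
\sup_{|h|\leq\delta^2}|\partial_{ab}^kS^\delta(W+hE_{ab})|\prec N^{\xi_0}\delta^{-2k}\qquad(1\leq k\leq5).
\]
\end{lemma}

\begin{proof}
Take $\tau<1/2$ from Proposition \ref{Divisible}, and put $t=N^{-\tau}$ and $d_0=\tau/20$. Let $V=S^\delta-\E_\mu\ip x\lambda$. Use \eqref{Interp} with $\rho=\delta^2$ and a fixed $m\geq1/d$. By Lemma \ref{Deriv}, its last term is $O_\prec(N^{1/2}\delta^m)=O_\prec(1)$. Hence, for any Wigner matrix, sparse $D$ and $0\leq k\leq5$,
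\begin{equation}\label{Values}
\sup_{|h|\leq\delta^2}|\partial_{ab}^kV(W+D+hE_{ab})|\prec\delta^{-2k}\Big(1+\max_{0\leq i<m}\big|V\big(W+D+\tfrac im\delta^2E_{ab}\big)\big|\Big).
\end{equation}

Fix an even $q$. Let $y_l$ be the supremum of $\E V(W^u+D)^q$ over $u$ and over sums $D$ of at most $l$ matrices $hE_{ab}$ with $|h|\leq\delta^2$. At $u=1$, the matrix $(W'_t+D)_s$ has the law of $(W'+D/\sqrt{1-t})_{t'}$, where $1-t'=(1-s)(1-t)$. So \eqref{DivA} and Jensen's inequality bound this moment by $O_\prec(N^{q\xi_0})$. Relations \eqref{Swap} and \eqref{Values} now give
\[
y_l\prec N^{q\xi_0}+t\delta^{-10}(1+y_{l+1}),\qquad t\delta^{-10}\leq N^{-\tau/2}.
\]
Since $y_l\prec N^{2q}$ for every fixed $l$, a bounded number of iterations gives $y_1\prec N^{q\xi_0}$. As $q$ is arbitrary, \eqref{Values} with $D=0$ completes the proof.
\end{proof}

\begin{proposition}\label{Master}
In the centered case, and for the graph, there is $c>0$ such that
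\[
\big|\E e^{i\theta(S_x+R)(W)^\circ}-\Gamma_x(\theta)\big|\leq(1+|\theta|)^5N^{-c}\qquad(|\theta|\leq N).
\]
\end{proposition}

\begin{proof}
Fix $\tau<1/2$ for which \eqref{DivB} holds, and put $t=N^{-\tau}$. Apply Lemma \ref{Boot} to each $W^u$, with $\xi_0=\tau/20$ and $d=\min(d_0,\tau/40)$. The proof of that lemma uses its own, larger, value of $t$. By \eqref{Swap},
\[
\E\Theta\big((S^\delta+R)(W)\big)-\E\Theta\big((S^\delta+R)(W'_t)\big)\prec tN^{5\xi_0}\delta^{-10}\leq N^{-\tau/2}.
\]
Apply Proposition \ref{Smooth} to the first term, and \eqref{Poincare} and \eqref{R} to the second. With $1-t'=(1-s)(1-t)$, we obtain
\[
\big|\E\Theta\big((S+R)(W)\big)-\E\Theta\big((S+R)(W'_{t'})\big)\big|\leq N^{-c}.
\]
Take $\Theta(y)=y$ and $\Theta(y)=(1+|\theta|)^{-5}e^{i\theta y}$, and apply \eqref{DivB} to $W'$.
\end{proof}

\section{Proof of Theorems \ref{Main1} and \ref{Main2}}\label{S6}

Suppose $\norm x_*^2+\alpha^2+\beta^2=1$. The law with characteristic function $\Gamma_x$ is log-concave, because $\mu$ is. Its variance is $N^{o(1)}$ by Lemma \ref{Variance}, so its density is at most $N^{o(1)}$. Esseen's smoothing inequality therefore turns an estimate of the form in Proposition \ref{Master} into a bound $N^{-c}$ on Kolmogorov distance. Near $\theta=0$ we use the trivial bound $N^C|\theta|$ on the difference of the characteristic functions.

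\subsection{Proof of Theorem \ref{Main1}}

Put $a'=(x_0-a)/\sqrt N$ and $\kappa=(1-2p)/\sigma_p$. The definitions give $\alpha+\frac\kappa2\sqrt N\beta=a'/(2p)$. Hence
\begin{equation}\label{Invert}
|a'|+|b|\leq C\sqrt N\,(|\alpha|+|\beta|).
\end{equation}
In particular $(x^\perp,\alpha,\beta)\neq0$ when $x$ is non-constant. Scale $x$ so that $\norm{x^\perp}_*^2+\alpha^2+\beta^2=1$.

Let $\lambda_j=\lambda_j(H)$ and $m_k=\ip\e{W^k\e}$. Contour integration in (R2) gives $|m_1|+|m_2-1|+|m_3|\prec N^{-1/2}$. The eigenvalue equation $\lambda_0=f\sum_{k\geq0}m_k\lambda_0^{-k}$ then yields
\[
\lambda_0=f+m_1+m_2/f+O_\prec(N^{-3/2}).
\]
A standardized Bernoulli variable $\omega$ satisfies $\omega^2=1+\kappa\omega$, so $\tr W^2=n+\kappa nN^{-1/2}m_1$. Since $\tr H=f$ and $\tr H^2=\tr W^2+2fm_1+f^2$, we obtain
\[
\sum_{j\geq1}\lambda_j=f-\lambda_0,\qquad\sum_{j\geq1}\lambda_j^2=n+\kappa nN^{-1/2}m_1-2m_2+O_\prec(N^{-1}).
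\]
Lemma \ref{Regular} gives $2\sum\gamma_j\lambda_j=\sum_{j\geq1}\lambda_j^2+\norm\gamma^2+O_\prec(N^{-1})$. Combining these relations,
\[
\frac{Z_n(x)}{\sigma_p\sqrt N}=\text{const}+S_{x^\perp}(W)+R(W)+O_\prec\Big(\frac{|a'|+|b|}N\Big).
\]
The error is $O_\prec(N^{-1/2})$ by \eqref{Invert}. Proposition \ref{Master} and Esseen's inequality conclude the proof. \qed

\subsection{Proof of Theorem \ref{Main2}}

Scale $x$ so that $\norm x_*=1$. Apply Proposition \ref{Master} in the centered case, followed by Esseen's inequality. \qed

\section{Proof of Theorem \ref{Main3}}\label{S7}

After Theorem \ref{Main1}, it remains to identify the law on the Gaussian side.

\begin{lemma}\label{Normal}
For every $\varepsilon\in(0,1/10)$ there is $c>0$ such that, if $\norm x_*\leq1$ and $\max g_j|x_j|\leq N^{-\varepsilon}$, then
\[
\big|\E_\mu e^{i\theta\ip x\lambda^\circ}-e^{-\theta^2\Var_\mu\ip x\lambda/2}\big|\leq(1+|\theta|)^3N^{-c}\qquad(|\theta|\leq N).
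\]
\end{lemma}

\begin{proof}
Put $r=N^{\varepsilon/100}$, $\ell=\lceil N^{\varepsilon/2}\rceil$ and $M=g^{-2}/r$, and take $\xi$ much smaller than $\varepsilon$. Fix a tame $Y$ outside the exceptional set of Proposition \ref{Factor}. Let $\Sigma$ be the covariance matrix of $\pi_Y$.

The density of $\pi_Y$ is a product of one-variable factors and log-concave functions of differences. It therefore satisfies the FKG lattice condition, and the coordinates are associated \cite{KR}. In particular $\Sigma_{jk}\geq0$. Taking $v=\one$ in \eqref{IBP} gives $\sum_k\Sigma_{jk}(M_k+N/2)=1$.

We claim that distant coordinates are weakly correlated. Fix $j$ and put $\psi_k=\min(1,|k-j|/\ell)$. Then $g_j\D(\psi)\leq C\ell^{-1/6}$, and \eqref{Spread} gives $|(L\psi)_k|\leq Cr\ell^{-1/3}M_k$. Apply Lemma \ref{Key} with $z$ the $j$th coordinate vector, for which $\ip\psi z=0$ and $\norm z_{B^{-1}}\leq\sqrt r\,g_j$. We get
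\begin{equation}\label{Decay}
\sum_{|k-j|\geq\ell}\Sigma_{jk}M_k\leq(\Sigma B\psi)_j-(\Sigma L\psi)_j\leq\varphi^Cr\ell^{-1/6}.
\end{equation}

Cut the indices into blocks of length $\ell^2$, allowing shorter blocks at the two ends. By averaging over the offset, we may assume that indices within $\ell$ of a cut contribute at most $C/\ell$ to $\norm{gx}^2$. Let $X_i$ be the centered sum of $x_j\lambda_j$ over the $i$th block. Write $j\not\sim k$ for indices in different blocks. Newman's inequality for associated variables \cite{Newman} and \eqref{Decay} give
\begin{align*}
\Big|\E_{\pi_Y}e^{i\theta\sum X_i}-\prod_i\E_{\pi_Y}e^{i\theta X_i}\Big|
&\leq C\theta^2\sum_{j\not\sim k}|x_jx_k|\Sigma_{jk}\\
&\leq C\theta^2\sum_j\frac{x_j^2}{M_j}\sum_{k\not\sim j}\Sigma_{jk}M_k\leq\theta^2\varphi^Cr^2\ell^{-1/6}.
\end{align*}
Since $\Sigma\leq M^{-1}$ as matrices, we have $\sum\Var X_i\leq Cr$ and $\Var X_i\leq r\ell^2N^{-2\varepsilon}$. Log-concavity gives $\E|X_i|^3\leq C(\Var X_i)^{3/2}$. The product is therefore within $C|\theta|^3r^{3/2}\ell N^{-\varepsilon}$ of a normal characteristic function. So $\chi(\theta)$ is within $(1+|\theta|)^3N^{-c}$ of a normal characteristic function.

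Now let $Y$ be random again. Proposition \ref{Factor} approximates $\E_\mu e^{i\theta\ip x\lambda}$ by the product of $\chi(\theta)$, a Gaussian factor from the noise, and $\E_\mu e^{i\theta\ip{x'}\lambda}$. Apply Lemmas \ref{Reg} and \ref{Key} with $M=0$, $\psi=L^{-1}x'$ and $z=x'$. The characteristic function $\phi$ of $\ip{x'}\lambda^\circ$ then satisfies
\[
\phi'(\theta)=-\theta\norm{x'}_*^2\,\phi(\theta)+O\big(|\theta|\varphi^Cr^{-1/8}\big).
\]
Thus $\E_\mu e^{i\theta\ip x\lambda^\circ}=e^{i\theta m-\theta^2v/2}+O((1+|\theta|)^3N^{-c})$ for some $m$ and $v\geq0$. The third absolute moment of $\ip x\lambda^\circ$ is at most $N^{o(1)}$. Comparing Taylor expansions for $|\theta|\leq N^{-c/3}$ shows that $|m|+|v-\Var_\mu\ip x\lambda|\leq N^{-c/4}$.
\end{proof}

To prove (a), assume $\varepsilon<1/10$ and scale $x$ as in Section \ref{S6}. Then $v_n(x)=N^{1+o(1)}$, so $g_j|x_j|\leq N^{-\varepsilon/2}$ for $j\geq1$. Since $\norm{gx^\perp}\leq C$, there is an index $j$ within $N^\varepsilon$ of each edge with $g_j|x_j^\perp|\leq CN^{-\varepsilon/2}$. At these two indices, $g_1|a+b\gamma_j|\leq CN^{-\varepsilon/6}$. As $a+b\gamma_j$ is affine in $\gamma_j$, the same bound holds at all indices. Hence $\max g_j|x_j^\perp|\leq CN^{-\varepsilon/6}$. Lemma \ref{Normal}, Esseen's inequality and Theorem \ref{Main1} prove (a).

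To prove (b), let $k$ be the number of positive indices in $I$. Passing to the complement only changes the sign of $x^\perp$, so in bounding $\norm{x^\perp}$ we may assume $k\leq N/2$. If $k\leq N/10$, then $\norm\gamma^2=N-1$ gives
\[
\norm{x^\perp}^2\geq k-\frac{k^2}N-\frac{4k^2}{N-1}\geq ck.
\]
Otherwise $a\in[1/10,1/2]$ and $|b|\leq2$, so $|x_j^\perp|\geq1/20$ whenever $|\gamma_j|\leq1/40$. In both cases $\norm{x^\perp}^2\geq cN^{2/3+\varepsilon}$. Lemma \ref{Variance} and \eqref{Norms} give $v_n(x)\geq N^{-1/3+\varepsilon-o(1)}$. Since $\sqrt Ng_j\leq N^{-1/6}$, part (a) applies with $\varepsilon/3$. \qed

\section{Proof of Theorem \ref{Main4}}\label{S8}

Since $\tr A=0$, we may assume $\E X_0=0$. Let $\Sigma$ be the covariance matrix of $\mu$. The Brascamp-Lieb inequality gives $\norm\Sigma\leq2/N$.

For $j/N$ in a compact subset of $(0,1)$, the eigenvalue $\lambda_j(G)$ is asymptotically normal with variance $4\log N/(N^2(4-\gamma_j^2))$ \cite{ORourke}. Log-concavity upgrades this to an asymptotic formula for $\Sigma_{jj}$. We also have $\Sigma_{jj}\leq Cg_j^2\log N$, except possibly for $O(\log N)$ indices at the edges \cite{Dallaporta}. Those indices are negligible by (R4). Hence
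\[
\tr\Sigma\sim\frac{4\log N}N\int\frac{d\mu_{\rm sc}(y)}{4-y^2}=\frac{2\log N}N.
\]

Put $X=(X_1,\ldots,X_N)$. As $\norm\Sigma=o(\tr\Sigma)$, we have $\ip X{\Sigma X}/\tr\Sigma\to\sigma^2$ in probability. Indeed, the diagonal part obeys the weighted law of large numbers, and the off-diagonal part has variance at most $2\sigma^4\norm\Sigma\tr\Sigma$. The quantities $\norm{X-X^\perp}$, $N\alpha^2$ and $N\beta^2$ are bounded in probability. Therefore $v_n(\boldsymbol X)/\log n\to2\sigma_p^2\sigma^2$ in probability.

Choose $q\in(2,3)$ with $\E|X_0|^q<\infty$. For small $\epsilon>0$,
\[
\mathbb P\Big(\sqrt N\max_jg_j|X_j|>N^{-\epsilon}\Big)\leq CN^{q\epsilon}\sum_j(\sqrt Ng_j)^q\leq CN^{1-q/2+q\epsilon}\to0.
\]
Theorem \ref{Main3}(a) thus applies with probability tending to one. \qed

\section{Closing Remarks and Open Questions}

We have not tried to optimize the exponent $c$ or the margin $n^{-\varepsilon}$ in Theorem \ref{Main3}. The proof uses the convexity of the GOE energy throughout. It does not apply as it stands to the singular values studied in \cite{CW}, or to the Laplacian spectra proposed there.

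\begin{problem}
Find analogs of Theorem \ref{Main1} for the singular values and for the Laplacian eigenvalues of $\mathcal G(n,p)$.
\end{problem}

Theorem \ref{Main2} tests the spectrum against every linear function. Section \ref{S5} uses linearity to add up bounds for individual eigenvalues, and we do not know how to treat all Lipschitz functions instead.

\begin{problem}
Center the spectra of a Wigner matrix with discrete entries and of the GOE, and project both orthogonally to $\one$ and $\gamma$. Can they be coupled so that their Euclidean distance is $o(1/N)$ in probability?
\end{problem}

\end{document}
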